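\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathrm{path}}
\newcommand{\de}{\mathrm{det}}

\begin{document}
\title{Automatic structure functions of memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $x$ be a word of length $n$ drawn from a nonuniform memoryless source with positive letter probabilities. We study the automatic structure function of $x$ at $q=K\ln n$ states, where $K\to\infty$ and $q\le n^{1/6}$. Its excess over the entropy, per letter, has order $1/K$ if and only if the source satisfies a lattice condition, which for a coin says that the bias is rational. For deterministic automata, and for nondeterministic automata when accepting paths are counted, we determine the excess for every such source up to a factor $K^{o(1)}$. In these two models it is $K^{-3/4+o(1)}$ for a coin with algebraic irrational bias, and $K^{-(2b+2)/(3b+2)+o(1)}$ for almost every source on $b$ letters.
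\end{abstract}

\section{Introduction}

Automatic complexity, due to Shallit and Wang \cite{SW} and in nondeterministic form to Hyde and Kjos-Hanssen \cite{HK}, is the number of states that a finite automaton needs to single out a word among the words of its length. Kjos-Hanssen \cite{KH15} refined it to a structure function by letting the automaton accept other words too and asking how many. In Kolmogorov's theory \cite{VV}, the purpose of a structure function is to locate a statistical explanation of the data. The first test of the automatic version is therefore a word that has such an explanation, such as a record of tosses of a biased coin.

\begin{df}[\cite{KH15,KH19}, following a suggestion of Vereshchagin]
Let $\Sigma$ have $b\ge2$ letters and let $x\in\Sigma^n$. The \emph{automatic structure function} $h_x(q)$ is the least integer $m$ such that some NFA with at most $q$ states, and no empty transitions, accepts $x$ and accepts at most $b^m$ words of length $n$. Counting accepting paths instead of words defines $h^{\pa}_x(q)$. Allowing only deterministic automata defines $h^{\de}_x(q)$.
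\end{df}

Clearly $h_x\le h_x^{\pa}\le h_x^{\de}\le n$. In all three cases the automaton may be chosen after seeing $x$.

For a binary word with $pn$ zeros, an automaton that counts zeros brings $h_x$ down to the entropy, using about $pn$ states \cite[Theorem 10]{KH15}. We show that for a typical word from a biased source the descent takes place at order $\log n$ states. With $o(\log n)$ states, only a vanishing fraction of the length is saved (Theorem \ref{threshold}). With $K\ln n\le n^{1/6}$ states and $K\to\infty$, the structure function approaches the entropy, and the speed of approach depends on the arithmetic of the source (Theorem \ref{main}).

For example, a coin of bias $1/3$ has excess of order $1/K$ per letter, for all three functions. A coin of bias $1/\sqrt{10}$ has excess $K^{-3/4+o(1)}$ for $h_x^{\pa}$ and $h_x^{\de}$. For $h_x$ we prove that its excess is of larger order than $1/K$, but we do not determine the exponent.

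\paragraph{History of the problem.}
The main theorem of \cite{KH15} is an upper bound on $h_x(q)$ for all binary words, with $q$ proportional to $n$, proved by counting paths. The three functions were compared as tools for model selection on short words in \cite{KH19}. For a uniformly random binary word, $h_x^{\pa}$ first vanishes at $(\frac12+o(1))n$ states \cite{KH21}. We know of no earlier determination of the rate at which any of them approaches the entropy of a source.

Several of our ingredients come from other subjects. The upper bound uses a saturating counter, as in finite-memory hypothesis testing \cite{HC,BOS}, and its analysis resembles Jelinek's treatment of buffer overflow \cite{Jel}. Arithmetic dichotomies and metric Diophantine approximation are known to govern the redundancy of codes as a function of block length or delay \cite{DS,BDS}. The weights in our lower bounds are approximate eigenvectors, as in symbolic dynamics \cite{LM}. That a Markov chain with few states cannot closely imitate an irrational rotation is familiar from the theory of eigenvalues of stochastic matrices \cite{Kar}. We need a local form of this principle, in which a density of states replaces their number.

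\section{Basic properties}

Fix a nonuniform distribution $P$ on $\Sigma$ with all $P(a)>0$. Let $X_1,X_2,\dots$ be independent with law $P$, and let $x=X_1\cdots X_n$. Functions on letters are extended additively to words, and probabilities multiplicatively. The positive constants $c,C$ depend only on $P$ unless indicated otherwise, and may change between occurrences. We write \emph{whp} for ``with probability tending to $1$''.

\begin{df}
Let $H=-\sum_aP(a)\ln P(a)$ and
\[
\xi(a)=-\ln P(a)-H,\qquad \chi(\omega)=\sum_aP(a)e^{i\omega\xi(a)}.
\]
The source is \emph{lattice} if all $\xi(a)$ are integer multiples of one real number, that is, if $\chi(\omega)=1$ for some $\omega>0$. For $K\ge1$ let
\[
R(K)=\inf_{\omega>0}\left(\frac\omega K+\frac{|1-\chi(\omega)|}{\omega^2}\right).
\]
\end{df}

Thus $\E\xi=0$ and $P(w)=e^{-H|w|-\xi(w)}$. Put $V=\E\xi^2>0$, $\Xi=\max|\xi|$ and $\xi_t=\xi(X_1\cdots X_t)$.

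\begin{exa}\label{coin}
For a coin with $P(1)=p\ne\frac12$ we have $\xi(a)=\gamma(a-p)$, where $\gamma=\ln\frac{1-p}p$. It is lattice exactly when $p$ is rational.
\end{exa}

As $\omega\to0$ we have $|1-\chi(\omega)|/\omega^2\to V/2$. Fix $\omega_0>0$ such that this ratio is at least $V/4$ on $(0,\omega_0]$. This fact and the choice $\omega=K^{1/3}$ give
\begin{equation}\label{Rbounds}
c/K\le R(K)\le3K^{-2/3}.
\end{equation}

\begin{lem}\label{round}
Let $\delta=2\pi/\omega$, let $z(a)$ be an integer nearest to $\xi(a)/\delta$, and let $\eta=\xi/\delta-z$. Then $|1-\chi(\omega)|\asymp\E\eta^2+|\E\eta|$, with absolute constants.
\end{lem}
\begin{proof}
We have $\chi(\omega)=\E e^{2\pi i\eta}$ and $|\eta|\le\frac12$. Hence $1-\operatorname{Re}\chi(\omega)\ge8\E\eta^2$ and $|\chi(\omega)-1-2\pi i\E\eta|\le2\pi^2\E\eta^2$.
\end{proof}

By a \emph{graph} we mean a strongly connected transition diagram of an NFA. It \emph{reads} the labels of its walks. Let $N_t$ be the number of words of length $t$ that it reads, or the number of its walks of length $t$. Its \emph{word entropy}, respectively \emph{path entropy}, is $\lim\frac1t\ln N_t=\inf\frac1t\ln N_t$. The next two lemmas hold for both ways of counting.

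\begin{lem}\label{component}
Let $n$ be large and $q\le n^{1/6}$. Suppose an NFA with at most $q$ states accepts $x$ and has $N\le b^n$ accepted words (accepting paths) of length $n$. Then some graph with at most $q$ vertices and word (path) entropy at most $(\ln N+Cq^2)/n$ reads a factor of $x$ of length at least $n/(2q)$.
\end{lem}
\begin{proof}
An accepting path for $x$ spends at least $n/(2q)$ consecutive steps in one strong component $G$. Fix a vertex $s\in G$ on the path, and a cycle through $s$ of length $d\le q$. Any walk can be shortened to length less than $qd\le q^2$, keeping its endpoints and its length modulo $d$. So there is an accepting walk through $s$ whose length is less than $2q^2$ and congruent to $n$ modulo $d$.

Let $t=n-4q^2$ and take a walk of length $t$ from $s_1$ to $s_2$ in $G$. It extends to a closed walk at $s$ of length divisible by $d$: close it up and repeat the result $d$ times. Shorten the two added parts to length less than $q^2$ each. Insert the closed walk into the accepting walk, and pad with the cycle to length $n$. The prefix and suffix added in this way can be chosen to depend only on $s_1,s_2$. Hence $N_t\le q^2N$, which gives the bound.
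\end{proof}

For a set $U$ of vertices, let $Uw$ be the set of endpoints of walks from $U$ labelled $w$.

\begin{df}
Let a graph have entropy less than $\ln\lambda$, where $1<\lambda\le eb$. The \emph{weight} $v(U)$ is the sum of $\lambda^{-\mathrm{length}}$ over the words read from $U$ or, when counting paths, over the walks starting in $U$. Thus $v(\emptyset)=0$. The \emph{level} of a nonempty set $U$ is $\ell(U)=\ln v(U)$. We identify a vertex $s$ with $\{s\}$.
\end{df}

\begin{lem}\label{weights}
The weight is finite, monotone and subadditive, and it is additive when paths are counted. It satisfies
\begin{equation}\label{eigen}
\sum_av(Ua)\le\lambda v(U).
\end{equation}
If the graph has at most $q$ vertices, all levels lie in an interval of length $Cq$.
\end{lem}
\begin{proof}
The first assertions are immediate, and \eqref{eigen} follows by separating the first letter. So $v(s')\le\lambda v(s)$ for every edge from $s$ to $s'$. By strong connectivity, $v(U)\le q\lambda^qv(U')$ for all nonempty $U,U'$.
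\end{proof}

\begin{thm}\label{threshold}
If $1\le q=o(\ln n)$, then $h_x(q)/n\to1$ in probability.
\end{thm}
\begin{proof}
Fix $0<\theta<1$ and suppose $h_x(q)\le(1-\theta)n$. Take the graph of Lemma \ref{component} and $\lambda=b^{1-\theta/2}$. By \eqref{eigen}, every $U$ has a letter $a$ with $v(Ua)\le b^{-\theta/2}v(U)$. Starting from the set of all vertices, we obtain a word of length $m=\lceil Cq/\theta\rceil=o(\ln n)$ that the graph cannot read. But the probability that some word of length $m$ is missing from some factor of $x$ of length at least $n/(2q)$ is at most
\[
nb^m\bigl(1-(\min P)^m\bigr)^{\lfloor n/(2qm)\rfloor}\to0.\qedhere
\]
\end{proof}

\section{Bounds on the structure function of a memoryless source}

\begin{df}
The \emph{excess} of $x$ at $q$ states is
\[
\rho_x(q)=\frac{h_x(q)\ln b}{n}-H.
\]
We define $\rho^{\pa}_x$ and $\rho^{\de}_x$ in the same way, so that $\rho_x\le\rho_x^{\pa}\le\rho_x^{\de}$.
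\end{df}

\begin{thm}[Main Theorem]\label{main}
Let $x$ consist of $n$ independent letters with a fixed positive nonuniform law $P$. Let $q=q(n)\le n^{1/6}$, and suppose $K=q/\ln n\to\infty$.
\begin{enumerate}
\item[(a)] For every $\theta>0$, whp
\[
R(K)K^{-\theta}\le\rho_x^{\pa}(q)\le\rho_x^{\de}(q)\le R(K)(\ln K)^C.
\]
\item[(b)] If $P$ is lattice, then whp $c/K\le\rho_x(q)\le\rho_x^{\de}(q)\le C/K$.
\item[(c)] If $P$ is not lattice, then $K\rho_x(q)\to\infty$ in probability.
\end{enumerate}
\end{thm}

Write $\|y\|$ for the distance from the real number $y$ to the nearest integer.

\begin{cor}\label{exponents}
Under the hypotheses of Theorem \ref{main}, both $\rho_x^{\pa}(q)$ and $\rho_x^{\de}(q)$ have the following values, where $o(1)$ tends to $0$ in probability.
\begin{enumerate}
\item[(i)] For a coin of any bias $p\in(0,1)\setminus\{\frac12\}$:
\[
K^{o(1)}\min_{j\in\mathbb N,\ j\ge1}\left(\frac jK+\frac{\|jp\|}{j^2}\right).
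\]
\item[(ii)] For a coin of algebraic irrational bias: $K^{-3/4+o(1)}$.
\item[(iii)] For Lebesgue almost every $P$ on $b$ letters: $K^{-(2b+2)/(3b+2)+o(1)}$.
\end{enumerate}
\end{cor}

The automaton behind the upper bound keeps a running total of $\xi$, rounded to multiples of $2\pi/\omega$, and rejects when the total is too large. The total leaks at a rate $\eps$, which costs about $\eps$ per letter. To survive $n$ letters it needs a ceiling of about $\eps^{-1}\ln n$, and hence about $\omega\eps^{-1}\ln n$ states. This accounts for the term $\omega/K$ in $R(K)$. The other term is the price of rounding. Part (a) says that no automaton does substantially better when paths are counted.

\begin{rem}
For nonlattice $P$, the order of the word-counting excess $\rho_x(q)$ remains open between the bounds given by (c) and (a). We have not tried to optimize the exponent $1/6$.
\end{rem}

\section{Proof of Theorem \ref{main}}

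\subsection{A leaking counter}

\begin{lem}\label{upper}
Let $\eps=\eps(n)\to0$, and let $\omega\in[\omega_0,1/\eps]$ satisfy $|1-\chi(\omega)|\le\eps\omega^2$. There is a DFA with at most $C\omega\eps^{-1}\ln n$ states that accepts $x$ whp and accepts at most
\[
\exp\bigl(nH+CA\eps n+C\eps^{-1}\ln n\bigr)
\]
words of length $n$. Here $A=1$ if $\chi(\omega)=1$, and $A\le(\ln\frac1\eps)^C$ in general.
\end{lem}
\begin{proof}
Take $\delta,z$ from Lemma \ref{round} and put $d=\xi-\delta z$. Then
\[
\delta\le C,\qquad |d(a)|\le C\sqrt\eps,\qquad\delta|\E d|\le C\eps,
\]
and $d=0$ if $\chi(\omega)=1$. Some letter $a_0$ has $0<|z(a_0)|\le C/\eps$. Let $L=\lceil\ln^2\frac1\eps\rceil$. Since $z(a_0)$ has $O(\ln\frac1\eps)$ prime factors, some prime $m\in[L^{b+1},2L^{b+1}]$ does not divide it. Let $A=1$ if $d=0$, and $A=m^4$ otherwise.

\emph{Rounds.} We shall choose an integer $g$ and a lexicographic initial segment $D\subseteq\Sigma^L$. An integer counter $y$ starts at $0$ and works in rounds. In each round it reads a word $u$ of length $L$ and then adds $z(u)-g1_D(u)$. After that it reads single letters $a$, adding $z(a)$, for as long as $m\nmid y$. The rounds are independent and identically distributed. If a round reads the word $W$, of length $\tau$, then $\delta y$ increases by $\xi(W)-\Delta$, where
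\[
\Delta=d(W)+\delta g1_D(u).
\]

The random walk on $\mathbb Z/m$ with steps $z(a)$ is irreducible and has uniform stationary law, so its mean return time is $m$. The mean time to reach $j$ from $j+z(a_0)$ is therefore at most $m/P(a_0)$, and every mean hitting time is at most $Cm^2$. Thus, whatever $g$ and $D$ are,
\begin{equation}\label{tail}
\E[\tau\mid u]\le C_1m^2,\qquad\Pr(\tau>t)\le Ce^{-ct/m^2}.
\end{equation}

\emph{Tuning the leak.} Put $\mu=2\eps-\E d$. Let $|g|=1+\lfloor C_1m^2|\mu|/\delta\rfloor$, with the sign chosen so that $g\mu\ge0$. Then $\delta|g|\le C$. The quantity $\delta|g|P(D)-|\mu|\E\tau$ is nonpositive for $D=\emptyset$ and nonnegative for $D=\Sigma^L$. Adding one word to $D$ changes it by at most $C(\max P)^L\le\eps$. Choose $D$ for which its absolute value is at most $\eps$. Wald's identity gives $\E\Delta=\E d\,\E\tau+\delta gP(D)$, so
\[
\eps\E\tau\le\E\Delta\le3\eps\E\tau.
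\]
Moreover $\delta^2g^2P(D)\le(\delta+C_1m^2|\mu|)(|\mu|+\eps)\E\tau$ and $\E d(W)^2\le Cm^4\max d^2$. For either value of $A$ it follows that $\E\Delta^2\le CA\eps\E\tau$.

We claim that for a large constant $C_2$ and all small $\eps$,
\begin{equation}\label{moments}
\E\exp(\Delta-C_2A\eps\tau)\le1,\qquad\E\exp\bigl(\eps(\xi(W)-\Delta)/C_2\bigr)\le1.
\end{equation}
Let $Y$ be either exponent. Then $|Y|\le C+C\sqrt\eps\,\tau$ and $e^Y\le1+Y+Y^2e^{|Y|}$. Using \eqref{tail} on the event $\tau>\eps^{-1/4}$, we get $\E e^Y\le1+\E Y+C\E Y^2+O(\eps^3)$, with $C$ independent of $C_2$ once $\eps$ is small. For the first exponent, $\E Y\le(3-C_2A)\eps\E\tau$ and $\E Y^2\le CA\eps\E\tau$. For the second, Wald's identities $\E\xi(W)=0$ and $\E\xi(W)^2=V\E\tau$ give $\E Y\le-\eps^2\E\tau/C_2$ and $\E Y^2\le C\eps^2\E\tau/C_2^2$. This proves \eqref{moments}.

\emph{The automaton.} Let $J=6C_2\eps^{-1}\ln n$. The DFA stores a modified counter $\tilde y\ge y$, which is replaced by its residue in $[0,m)$ whenever it would become negative. This does not affect the rounds. The DFA enters a dead state if $\delta\tilde y>J$, and all other states accept. While reading $u$ it also stores the number of occurrences of each letter so far, and the result of comparing the letters read with the corresponding prefix of the last word of $D$. That takes at most $3(L+1)^b\le m$ states for each multiple of $m$. In total there are at most $CJ/\delta$ states, as required.

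At any time, $\tilde y$ is at most $m$ plus the increase of $y$ since some earlier time. By \eqref{tail}, whp each of the first $n$ rounds has length at most $Cm^2\ln n=o(J)$. In that case rejection implies that the sum of $\xi(W)-\Delta$ over some consecutive rounds exceeds $J/2$. By \eqref{moments} this has probability at most $n^2e^{-\eps J/(2C_2)}=1/n$.

Finally, suppose that $x$ is accepted and contains exactly $i$ complete rounds. Since $\delta y\le J$ at the end,
\[
\xi(x)\le2J+\sum_{j\le i}\Delta_j+C\sqrt\eps\,\tau_{i+1}.
\]
The number of accepted words is $e^{nH}\E[e^{\xi(x)};\,x\text{ accepted}]$. We sum over $i$, using $\sum_{j\le i}\tau_j\le n$, \eqref{tail} and \eqref{moments}. This bounds the number by $C(n+1)\exp(nH+2J+C_2A\eps n)$.
\end{proof}

For the upper bound in (a), choose $\omega$ at which the expression defining $R(K)$ is at most $2R(K)$, and let $\eps=C_3R(K)$. By \eqref{Rbounds}, Lemma \ref{upper} applies when $K$ is large. Since $\omega\le2KR(K)$, the DFA has at most $q$ states if the constant $C_3$ is large enough. Also $\eps^{-1}\ln n=O(q)=o(n/K)$, so the bound follows. For the upper bound in (b), take a fixed $\omega>0$ with $\chi(\omega)=1$, and $\eps=C_3/K$.

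\subsection{How long a graph can read}

Consider a graph of entropy less than $H+\eps$, and use the weights for $\lambda=e^{H+\eps}$. For a nonempty set $U$ of vertices put
\[
U_t=UX_1\cdots X_t,\qquad Z_t=\frac{v(U_t)}{v(U)}\,e^{\xi_t-\eps t}.
\]
By \eqref{eigen}, $Z_t$ and $\sqrt{Z_t}$ are supermartingales starting at $1$.

\begin{df}
The set $U$ is \emph{lossy} if $\E\sqrt{Z_L}\le1-\eps L$ for some integer $1\le L\le1/\eps$. It is \emph{$k$-sparse} if for every $r\ge1$ at most $kr$ vertices $s$ satisfy $|\ell(s)-\ell(U)|\le r$.
\end{df}

If $U$ is not lossy, then every stopping time $\tau$ bounded by an integer $L\le1/\eps$ satisfies
\begin{equation}\label{rigid}
\E\bigl(\sqrt{Z_\tau}-1\bigr)^2\le2\eps L.
\end{equation}
If $U$ is $k$-sparse and we rescale the weights so that $v(U)=1$, then summing over unit intervals gives
\begin{equation}\label{sparse}
\sum_{s:\ \ell(s)<y}v(s)\le3k(|y|+1)e^y\qquad(y\in\mathbb R).
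\end{equation}

The next lemma, valid for both ways of counting, reduces the lower bounds to a statement about a single set $U$.

\begin{lem}\label{criterion}
There is $c_0>0$ with the following property. Let $q,K$ be as in Theorem \ref{main}, and let $\eps=\eps(n)\to0$ and $k=k(n)\ge1$ satisfy $1/q\le\eps\le c_0k/K$. Suppose either that $k=1$, or that every $k$-sparse set in every graph of entropy less than $H+\eps$ is lossy. Then whp the excess of $x$ at $q$ states is at least $\eps/2$.
\end{lem}
\begin{proof}
Fix a graph with at most $q$ vertices and entropy less than $H+\eps$. Let $A$ be the union of the intervals $[\ell(U)-1,\ell(U)]$ over all nonempty $U$ that are not lossy. Its measure satisfies $|A|\le Cq/k$. For $k=1$ this follows from Lemma \ref{weights}. Otherwise each of these $\ell(U)$ is the centre of an interval, of some radius $r\ge1$, containing the levels of more than $kr$ vertices. By the Vitali covering lemma, the triples of a disjoint subfamily cover $A$, so $|A|\le6q/k$.

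Let $\Phi$ be an increasing concave function with
\[
\Phi'(y)=\exp\bigl(-C_4\eps\,|A\cap(-\infty,y]|\bigr).
\]
Assign to the empty set a level $\Xi/\eps+2$ below the lowest level. Since $\ln Z\le2(\sqrt Z-1)$, for $t\le1/\eps$ we have
\begin{equation}\label{step}
\ell(U_t)-\ell(U)\le-\xi_t+\eps t+2(\sqrt{Z_t}-1),
\end{equation}
even when $U_t$ is empty. We claim that each nonempty $U$, with $y=\ell(U)$, has an $L\ge1$ such that
\begin{equation}\label{drift}
\E\Phi(\ell(U_L))\le\Phi(y)-\eps L\Phi'(y).
\end{equation}
For lossy $U$ this follows from \eqref{step} and concavity. Otherwise take $L=1$ and $\Delta=\ell(U_1)-y$, so that $\E\Delta\le\eps$. By \eqref{rigid}, $|\sqrt{Z_1}-1|\le C\sqrt\eps$ for every letter. A letter with $\xi(a)>0$ therefore gives $\Delta\le-c$. As $[y-1,y]\subseteq A$, for this letter
\[
\Phi(y+\Delta)\le\Phi(y)+\Phi'(y)(\Delta-cC_4\eps).
\]
Using concavity for the other letters, we obtain \eqref{drift} when $C_4$ is large.

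Start from the set of all vertices and apply \eqref{drift} in successive stages until the set is empty. The function $\Phi$ varies by at most $C(q+1/\eps)$ over all levels. So the expected time to reach the empty set is at most
\[
C(q+1/\eps)\,\eps^{-1}e^{C\eps q/k}\le Cq^2n^{1/12},
\]
provided $c_0$ is small. By Markov's inequality, a random block of twice this length can be read with probability at most $\frac12$. A factor of length $n/(2q)$ contains $cn^{5/12}$ disjoint blocks of this length. So the graph reads some such factor of $x$ with probability at most $n\exp(-cn^{5/12})$.

There are at most $q2^{bq^2}\le\exp(Cn^{1/3})$ graphs to consider, so whp none of them reads such a factor. Since $q^2/n=o(\eps)$, Lemma \ref{component} finishes the proof.
\end{proof}

Taking $k=1$ and $\eps=c_0/K$ shows that, for every $P$, whp
\begin{equation}\label{always}
\rho_x(q)\ge c/K.
\end{equation}
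This completes (b).

\subsection{Counting words}

\begin{lem}\label{words}
Let $P$ be nonlattice and fix $k\ge1$. If $\eps$ is sufficiently small, then every $k$-sparse set in a graph of word entropy less than $H+\eps$ is lossy.
\end{lem}
\begin{proof}
We choose $\mu>0$ small in terms of $k$, then $L$ large, and then $\eps$ small, all independently of the graph. Suppose $U$ is $k$-sparse and not lossy, and rescale so that $v(U)=1$. By \eqref{rigid},
\begin{equation}\label{hard}
Uw\ne\emptyset\quad\text{and}\quad|\ell(Uw)+\xi(w)|\le1\qquad\text{whenever }|w|\le2L.
\end{equation}
Let $M=3\ln L$. By \eqref{hard}, \eqref{sparse} and subadditivity, every $w\in\Sigma^L$ labels a walk $s_0,\dots,s_L$ from $U$ with $\ell(s_L)\ge-\xi(w)-M$.

If $u_1,u_2,\dots$ are the labels of nonoverlapping closed subwalks of this walk, then
\begin{equation}\label{loops}
\sum_j|\xi(u_j)|\le M+1.
\end{equation}
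Indeed, traverse twice those with $\xi(u_j)>0$ and delete the others. The new label $w'$ has $|w'|\le2L$, $s_L\in Uw'$ and $\xi(w')=\xi(w)+\sum|\xi(u_j)|$. By \eqref{hard}, $\ell(s_L)\le1-\xi(w')$, which gives \eqref{loops}.

We shall draw $w$ from a perturbed source. The numbers $\xi(a)$ generate a free abelian group. Let $\zeta(a)$ be the image of $\xi(a)$ under a fixed nonzero homomorphism from this group to $\mathbb Z$. As $P$ is nonlattice, $\zeta$ is not proportional to $\xi$. If $\E\zeta=0$, let $\zeta^\perp\ne0$ be the component of $\zeta$ orthogonal to $\xi$ in $L^2(P)$. Otherwise let $\zeta^\perp=0$. The distribution $P'=(1+\mu\zeta^\perp+\mu^2\xi)P$ satisfies
\[
\E'\xi=\mu^2V,\qquad|\E'\zeta|\ge c\mu.
\]
Its entropy is $H+\E'\xi-D(P'\|P)\ge H-C\mu^2$. Let $w_1,w_2,\dots$ be independent with law $P'$, and let $w=w_1\cdots w_L$. We estimate the number of distinct vertices of its walk in two ways. Here whp refers to $L\to\infty$.

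\emph{There are at most $Ck\mu^2L$ vertices.} By the law of large numbers, whp all $t\le L$ satisfy
\[
|\xi(w_1\cdots w_t)|\le C\mu^2L,\qquad P'(w_{t+1}\cdots w_L)\le e^{-(L-t)H+C\mu^2L}.
\]
On this event $\ell(s_t)\le C\mu^2L$ by \eqref{hard}, and $v(s_tw_{t+1}\cdots w_L)\ge v(s_L)\ge e^{-C\mu^2L}$. For fixed $s$ and $t$, \eqref{eigen} shows that at most $v(s)\lambda^{L-t}e^{C\mu^2L}$ words $u$ of length $L-t$ have $v(su)\ge e^{-C\mu^2L}$. So the probability that the event holds and $s_t=s$ is at most $v(s)e^{C_5\mu^2L}$. By \eqref{sparse}, the sum of these bounds over all $t$, and all $s$ with $\ell(s)<-2C_5\mu^2L$, tends to $0$. Thus whp $|\ell(s_t)|\le C\mu^2L$ for all $t$, and sparseness gives the claim.

\emph{There are at least $c\mu L$ vertices.} The walk $\zeta(w_1\cdots w_j)$ has bounded steps and drift of size at least $c\mu$. It therefore visits at least $c\mu j$ points by time $j$, for all large $j$. By the Kesten--Spitzer--Whitman theorem \cite[\S4]{Sp}, the number of points visited, divided by $j$, tends to the probability of never returning to $0$. So this probability is at least $c\mu$. When there is no return, $\xi(w_1\cdots w_j)\ne0$ for all $j\ge1$. Also $\xi(w_1\cdots w_j)/j\to\mu^2V>0$ almost surely. Hence there is $r=r(\mu)>0$ such that, for each $t$, the event
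\[
|\xi(w_{t+1}\cdots w_{t+j})|\ge rj\quad\text{for all }j\ge1
\]
has probability at least $c\mu$. By the ergodic theorem, whp it holds for at least $c\mu L$ times $t<L$.

Consider those of these times at which $s_t$ is visited again later. Working from left to right, cover them by nonoverlapping closed subwalks, each starting at such a time. By \eqref{loops}, their total length is at most $(M+1)/r=o(L)$. The remaining times are last visits, and so give distinct vertices. This proves the claim.

The two claims are contradictory when $\mu$ is small in terms of $k$.
\end{proof}

For any fixed $k$, Lemmas \ref{criterion} and \ref{words} with $\eps=c_0k/K$ give $K\rho_x(q)\ge c_0k/2$ whp. This proves (c).

\subsection{Counting paths}

\begin{lem}\label{paths}
Fix $0<\theta<\frac1{10}$ and let $\eps$ be sufficiently small. Suppose $k\ge1$ and
\begin{equation}\label{dioph}
|1-\chi(\omega)|\ge\eps^{1-\theta}\omega^2\qquad\text{for }0<\omega\le k\eps^{-\theta}.
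\end{equation}
Then every $k$-sparse set in a graph of path entropy less than $H+\eps$ is lossy.
\end{lem}
\begin{proof}
In this proof constants may depend on $\theta$. The terms $o(1)$ and whp refer to $\eps\to0$, uniformly in $k$, the graph and the set. Let
\[
L=\lfloor\eps^{-1+\theta/2}\rfloor,\qquad M=3\ln L,\qquad B=\lfloor\eps^{-\theta/10}\rfloor.
\]
The case $\omega=k\eps^{-\theta}$ of \eqref{dioph} gives $k^2\le2\eps^{-1+3\theta}\le L$. Suppose $U$ is $k$-sparse and not lossy, and rescale so that $v(U)=1$. We shall attach real numbers to the vertices that follow the random walk $-\xi_t$ very closely, and then show that there are too few of them to do so.

\emph{Step 1: a Markov chain that imitates the source.} Start at $S_0=s\in U$ with probability $v(s)$. From $s$, follow each edge to a vertex $s'$ with probability $v(s')/(\lambda v(s))$. With the remaining probability, move to an absorbing cemetery state. A given walk from $U$ of length $t$, with label $w$ and endpoint $s$, has probability
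\begin{equation}\label{walkprob}
v(s)\lambda^{-t}=P(w)\,e^{\xi(w)+\ell(s)-\eps t}.
\end{equation}

For every $w$ and $s\in Uw$ select one such walk, inductively, so that prefixes of selected walks are selected. For $|w|=2L$, the chain follows a selected walk labelled $w$ with probability $P(w)Z_{2L}(w)$. By \eqref{rigid} and the Cauchy--Schwarz inequality, $\E|Z_{2L}-1|=o(1)$. Hence whp the chain follows a selected walk for $2L$ steps. Moreover, we can couple it with the source so that whp its label is $X_1\cdots X_{2L}$.

Let $\Gamma_t$ be $\ell(S_t)$ plus the value of $\xi$ on the first $t$ labels, kept constant once the chain dies. By \eqref{rigid}, whp $Z_t\le2$ for all $t\le2L$, and then $\Gamma_t\le\ln Z_t+\eps t\le1$. By \eqref{walkprob} and \eqref{sparse}, the probability of following a selected walk up to time $t$ with $\Gamma_t<-M$ is at most $CkLe^{-M}=o(1/L)$. So the event $\mathcal G$ that the chain survives and $|\Gamma_t|\le M$ for all $t\le2L$ holds whp.

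\emph{Step 2: correcting the levels.} Let $\beta=(\ln L)/L$, and let $\tau$ be independent of the chain, with $\Pr(\tau=j)=\beta(1-\beta)^j$ for $j\ge0$. Let $f(s)$ be the expectation of $e^{i(\Gamma_\tau-\Gamma_0)/(4M)}$ for the chain started at $s$. With $\mathcal F_t$ the filtration of the chain, put
\[
Y_t=e^{i\Gamma_t/(4M)}f(S_t)=\E\bigl[e^{i\Gamma_{t+\tau}/(4M)}\mid\mathcal F_t\bigr].
\]
For $t\le L$,
\[
\operatorname{Re}Y_t\ge\cos\tfrac14-2\Pr(\mathcal G^c\mid\mathcal F_t)-2\Pr(\tau>L).
\]
By Doob's maximal inequality, whp $\operatorname{Re}Y_t\ge\frac12$ for all $t\le L$. Define
\[
\psi(s)=\ell(s)+4M\arg f(s),
\]
using the principal argument and $\arg0=0$. Whp $|\arg Y_t|\le\pi/3$ and $|\Gamma_t|/(4M)\le\frac14$ for all $t\le L$, and therefore
\begin{equation}\label{arg}
\psi(S_t)+\xi_t=4M\arg Y_t\qquad(t\le L).
\end{equation}

The identity $Y_t=\beta e^{i\Gamma_t/(4M)}+(1-\beta)\E[Y_{t+1}\mid\mathcal F_t]$ gives $|\E[Y_{t+1}\mid\mathcal F_t]-Y_t|\le2\beta$. So the martingale differences $D_t=Y_t-\E[Y_t\mid\mathcal F_{t-1}]$ satisfy
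\[
\sum_{t=1}^L\E|D_t|^2\le\sum_{t=1}^L\bigl(\E|Y_t|^2-\E|Y_{t-1}|^2+4\beta\bigr)\le C\ln L.
\]
Given an integer $1\le T\le L$, choose $t_0$ independently and uniformly among $0,T,\dots,(\lfloor L/T\rfloor-1)T$. Doob's $L^2$ inequality gives
\[
\E\max_{j\le T}|Y_{t_0+j}-Y_{t_0}|^2\le C(T/L)\ln L+C\beta^2T^2\le C(T/L)\ln^2L.
\]
The argument is Lipschitz on the half-plane $\operatorname{Re}Y\ge\frac12$. By \eqref{arg} and Markov's inequality, whp
\begin{equation}\label{track}
\bigl|\psi(S_{t_0+j})-\psi(S_{t_0})+\xi_{t_0+j}-\xi_{t_0}\bigr|\le\sqrt{T/L}\,\ln^3L\qquad(0\le j\le T).
\end{equation}

\emph{Step 3: a scale at which the corrected levels leave gaps.} Let $Q$ be the set of vertices with $|\ell(s)|\le2\Xi L$. Then $|Q|\le L^2$, and on $\mathcal G$ the chain stays in $Q$ up to time $L$. A \emph{cell of order $i$} is an interval $[jB^{-i},(j+1)B^{-i})$ with $j\in\mathbb Z$. Its \emph{population} is the number of $s\in Q$ with $\psi(s)$ in it.

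Let $t$ be uniform in $\{0,\dots,L-1\}$. Whp the cell of order $0$ containing $\psi(S_t)$ has population at most $k\ln^3L$. Indeed, whp its members satisfy $|\ell(s)+\xi_t|\le CM$ and $|\ell(s)|\le\sqrt L\ln L$. At most $k\sqrt L\ln L$ vertices satisfy the second condition. Each satisfies the first with probability at most $CM/\sqrt L$, by the Berry--Esseen theorem averaged over $t$. Markov's inequality gives the assertion.

Call a cell of positive order \emph{heavy} if its population is positive and is at least $(\ln L)/B$ times that of its parent. A cell has at most $B/\ln L$ heavy children. Let $I\ge1$ be least with $B^{I-1}\ge k$. Then $I\le C$ and $B^I\le B^2k$. Since
\[
\bigl((\ln L)/B\bigr)^Ik\ln^3L<1,
\]
whp $\psi(S_t)$ lies in a heavy cell of one of the orders $1,\dots,I$. Fix an order $i$ for which this has probability at least $1/(2I)$.

Put $r=B^{-i}$ and $T=\lfloor r^2L/\ln^6L\rfloor$. The bound on $k$ gives $B^2\le T=o(L)$. Let $A$ be the closed $r$-neighbourhood of the union of the heavy cells of order $i$. If $j$ is uniform in $\{0,\dots,T-1\}$, then $t_0+j$ is within $o(1)$ of $t$ in total variation. So \eqref{track} implies
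\begin{equation}\label{often}
\Pr\bigl(S_{t_0}\in Q\text{ and }\psi(S_{t_0})-(\xi_{t_0+j}-\xi_{t_0})\in A\bigr)\ge\frac1{3I}.
\end{equation}

\emph{Step 4: the random walk falls into the gaps.} Fix a nonnegative Schwartz function $\kappa$ that is at least $1$ on $[-2,2]$ and has Fourier transform supported in $[-1,1]$. Let
\[
F(y)=\sum_{y_0}\kappa\bigl((y-y_0)/r\bigr),
\]
where $y_0$ runs over the centres of the heavy cells of order $i$. Then $F\ge1_A$. Also $\hat F$ is supported in $|\omega|\le1/r$ and has $L^1$ norm at most $CL^2$.

Fix a Schwartz function $\kappa_0$ with $\int\kappa_0(y)e^{-i\omega y}dy=1$ for $|\omega|\le1$. Let $F_0$ be the convolution of $F$ with $(Br)^{-1}\kappa_0(y/(Br))$. Every interval of length $Br$ contains at most $2B/\ln L$ centres, so the mean of $F$ over any such interval is at most $C/\ln L$. Hence $|F_0|\le C/\ln L$ everywhere.

The transform of $F-F_0$ is supported where $1/(Br)\le|\omega|\le1/r$, and $1/r\le k\eps^{-\theta}$. Put $T_1=T/B$. On this support, \eqref{dioph} gives
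\[
T_1|1-\chi(\omega)|\ge\frac{cL\eps^{1-\theta}}{B^3\ln^6L}\ge B.
\]
Let $\nu$ be a sum of $J=\lceil40/\theta\rceil$ independent geometric variables on $\{0,1,\dots\}$, each of mean $T_1$ and independent of the source. Since $\operatorname{Re}(1-\chi)\ge0$, on the same support
\[
|\E e^{i\omega\xi_\nu}|=|1+T_1(1-\chi(\omega))|^{-J}\le B^{-J}\le L^{-3}.
\]
Fourier inversion now shows that $\Pr(y-\xi_\nu\in A)\le\E F(y-\xi_\nu)=o(1)$, uniformly in $y$.

Let $T_2=\lceil T_1\ln L\rceil$ and let $j'$ be independent and uniform in $\{0,\dots,T_2-1\}$. The last bound also holds for $\nu+j'$, whose law is within $\E\nu/T_2=o(1)$ of that of $j'$. Thus, from any starting point, the walk $-\xi_t$ spends an expected fraction $o(1)$ of the next $T_2$ steps in $A$.

A period of length $T$ consists of at least $\sqrt B$ periods of length $T_2$ and a negligible remainder. By Azuma's inequality, for each fixed $y$, the probability that $y-(\xi_{t_0+j}-\xi_{t_0})\in A$ for more than a fraction $1/(4I)$ of the $j<T$ is at most $e^{-c\sqrt B}$. Take a union bound over the at most $L^2$ values $y=\psi(s)$ with $s\in Q$. It follows that the probability in \eqref{often} is at most $1/(4I)+o(1)$, a contradiction.
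\end{proof}

It remains to deduce the lower bound in (a). Fix $0<\theta<\frac1{10}$ and write $R=R(K)$. For those $n$ with $R\le K^{-1+2\theta}$, \eqref{always} already gives $\rho_x^{\pa}(q)\ge cRK^{-2\theta}$ whp. For the other $n$ put
\[
\eps=RK^{-2\theta}\ge1/K,\qquad k=\tfrac12RK^{1-\theta},
\]
so that $k\ge1$ for large $K$. If $\omega\le k\eps^{-\theta}$, then $\omega/K\le R/2$. The definition of $R$ then gives $|1-\chi(\omega)|/\omega^2\ge R/2\ge\eps^{1-\theta}$, which is \eqref{dioph}. Also $\eps K/k=2K^{-\theta}\to0$. Lemmas \ref{paths} and \ref{criterion} give $\rho_x^{\pa}(q)\ge\frac12RK^{-2\theta}$ whp. Since $\theta$ can be arbitrarily small, Theorem \ref{main} follows.

\section{Proof of Corollary \ref{exponents}}

By Theorem \ref{main}(a) it suffices to estimate $R(K)$. We use the notation of Lemma \ref{round}, and note that $\E\eta=-\E z$.

For (i), use Example \ref{coin}. At $\omega=2\pi j/|\gamma|$ we have $|1-\chi(\omega)|\le2\pi\|jp\|$, which gives the upper bound on $R(K)$. Conversely, take $\omega$ within a factor $2$ of optimal. Lemma \ref{round} gives $\delta(z(1)-z(0))=\gamma+O(\sqrt{R(K)})$. So for large $K$, the number $j=|z(1)-z(0)|$ is a positive integer of order $\omega$. Since $|\E z|\ge\|jp\|$, we have
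\begin{equation}\label{coinlower}
|1-\chi(\omega)|\ge c\|jp\|,
\end{equation}
which gives the lower bound.

For (ii) and (iii), consider the condition
\begin{equation}\label{generic}
\text{for every }\theta>0,\qquad|1-\chi(\omega)|\ge\omega^{-2/b-\theta}\quad\text{for all large }\omega.
\end{equation}
We first show that it implies $R(K)=K^{-(2b+2)/(3b+2)+o(1)}$. Under \eqref{generic} the source is nonlattice, so $|1-\chi(\omega)|/\omega^2$ is bounded away from $0$ on bounded sets. Put $N=K^{b/(3b+2)}$. The lower bound on $R(K)$ follows by considering $\omega\ge N$ and $\omega\le N$ separately.

For the upper bound, consider the symmetric convex body of vectors $\alpha\xi-\eta\in\mathbb R^\Sigma$ with
\[
|\alpha|\le N,\qquad\E\xi\eta=0,\qquad|\E\eta|\le t^2,\qquad\operatorname{Var}\eta\le t^2.
\]
Its volume has order $Nt^b$. For $t=CN^{-1/b}$, Minkowski's theorem gives a nonzero integer point in it, necessarily with $|\alpha|\ge c$. Then $\omega=2\pi|\alpha|$ satisfies $|1-\chi(\omega)|\le CN^{-2/b}$, and \eqref{generic} forces $\omega\ge N^{1-o(1)}$. Hence $R(K)\le CN/K+N^{-2-2/b+o(1)}$, as required.

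For algebraic irrational $p$, Roth's theorem \cite{Roth} states that $\|jp\|\ge j^{-1-\theta}$ for every $\theta>0$ and all large $j$. For every large $\omega$, the integer $j=|z(1)-z(0)|$ has order $\omega$ and satisfies \eqref{coinlower}. This gives \eqref{generic} with $b=2$, and proves (ii).

For (iii), write $P(a)\propto e^{-y(a)}$, with $y$ in the hyperplane $\sum_ay(a)=0$. Then $\xi-y$ is a constant vector. Restrict $y$ to a compact set not containing $0$, and let constants depend on this set. Suppose \eqref{generic} fails for some rational $\theta>0$. By Lemma \ref{round}, for infinitely many powers of two $N$ there are $\omega\asymp N$ and $z\in\mathbb Z^\Sigma$ with
\[
|z|\le CN,\qquad|\omega\xi/(2\pi)-z|\le t,\qquad|\E z|\le t^2,\qquad\text{where }t=CN^{-1/b-\theta/2}.
\]

Fix $N$ and $z$, and let $z'$ be the projection of $z$ on the hyperplane. The second condition forces $|z'|\asymp N$, and puts $y$ within $Ct/N$ of the line $\mathbb Rz'$. Along lines parallel to $z'$, the function $\E z$ has derivative $-\operatorname{Var}(z)/|z'|$. This has size at least $cN$ throughout a ball containing the compact set. So the admissible $y$ have measure at most $C(t/N)^{b-2}t^2/N$.

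There are $O(N^b)$ choices of $z$, so the total measure for a given $N$ is at most $CNt^b=CN^{-b\theta/2}$. This is summable over powers of two. By the Borel--Cantelli lemma, \eqref{generic} holds for almost every $P$, which proves (iii).

\end{document}
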